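\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newcommand{\E}{\mathbb{E}}
\newcommand{\indep}{\perp\!\!\!\perp}
\newcommand{\QR}{\mathrm{QR}}
\newcommand{\DR}{\mathrm{DR}}
\newcommand{\Rh}{\widehat R}
\newcommand{\Rb}{\overline R}
\newcommand{\lh}{\hat\lambda}
\DeclareMathOperator{\sign}{sign}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{condition}{Condition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\title{A Short Proof of the Oracle Guarantee for Combining\\
Treatment Effect Learners in Randomized Trials}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
External data can sharpen estimates of conditional average treatment effects
(CATE) in a randomized trial, but can also make them worse. Karlsson,
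De~Bartolomeis, Dahabreh and Krijthe guard against this by mixing a learner
that uses external data with one that does not, and they state that the
cross-validated mixing weight is asymptotically as good as the oracle weight.
We give a two-step proof of this guarantee: the excess risk is at most the
integrated error in the slope of the cross-validation criterion, and on each
fold that slope is an unbiased sample mean. The proof uses no uniform law of
large numbers, covering argument or risk decomposition, and it gives a
finite-sample bound. For the learners fitted during cross-validation, it needs
only the original assumptions. For learners refitted on the whole sample, it
needs a condition equivalent to a step taken for granted in the original proof.
A counterexample shows that the refitted statement is false if this condition
is dropped.
\end{abstract}

\section{INTRODUCTION}

Few randomized trials are large enough to show in detail how a treatment effect
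varies with covariates. Data from other studies can help to estimate this
variation, which is described by the conditional average treatment effect
(CATE). Such data may be confounded or come from a different population,
however, so an analyst who uses them needs some assurance that they will do no
harm.

\citet{karlsson2026} address this need with the QR-learner, which fits its
outcome models on trial and external data together. They mix it with the
trial-only DR-learner \citep{kennedy2023} and choose the weight by
cross-validation. Their Theorem~3 states that the mixture is asymptotically as
accurate as the best possible mixture, and hence as either component. This is
their guarantee on the error of a fitted estimator, and we treat it as their
main theorem. Its proof applies a uniform law of large numbers to the
cross-validation criterion and then relates the criterion to the true risk
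through a risk decomposition.

\paragraph{Contributions}
We show that both ingredients can be removed by working with the derivative of
the criterion in the mixing weight. What remains is the fundamental theorem of
calculus and the variance of a sample mean (Section~\ref{sec:main}). We also
settle which learners the guarantee covers. It holds for the learners fitted
during cross-validation, and it holds after refitting whenever the steps of the
original proof are valid, but boundedness alone is not enough after refitting
(Section~\ref{sec:refit}). The other two theorems of \citet{karlsson2026} are
population identities, and we record short derivations of them in
Appendix~\ref{app:other}.

\section{RELATED WORKS}

The combined learner is a form of stacking \citep{breiman1996}. Oracle
inequalities for cross-validation were developed by \citet{vdl2003} and
\citet{vdv2006}, and \citet{aradillas2026} give recent ones for aggregating
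pooled out-of-fold predictions. We take two devices from this literature:
averaging the risk over the training folds, and conditioning on one training
set at a time \citep[see also][]{blum1999}.

Apart from \citet{karlsson2026}, the closest work is \citet{han2022}, who stack
CATE learners in a trial using a single validation set. They also point out
that guarantees need not survive refitting, and our counterexample makes this
point concrete for the QR- and DR-learners. Their analysis builds on
\citet{juditsky2000} and \citet{greenshtein2004}. That route is also
elementary: it expands the risk as a quadratic form and controls each entry of
a second-moment matrix. Our argument replaces the expansion and the entrywise
bounds by one estimate at a fixed weight. \citet{lan2024} obtain faster rates
for many candidates on a single validation set, using more advanced tools.

Finally, bounding the oscillation of a random function by the integral of its
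derivative is a classical device, the simplest case of a Sobolev inequality. We
claim no novelty for it. Our observation is that in the present problem it
leaves only a variance calculation to be done.

\section{PROBLEM SETTING}\label{sec:setting}

\paragraph{Notation}
An observation consists of covariates $X$, a treatment $A\in\{0,1\}$, an outcome
$Y$ and a source $S$, with $S=1$ for the trial and $S=0$ for the external study.
The potential outcomes $Y^0$ and $Y^1$ are integrable. We write $\E_1$ for the
expectation over a new trial observation, holding all fitted functions fixed,
and put $\|f\|^2=\E_1[f(X)^2]$. The target is $\tau(X)=\E_1[Y^1-Y^0\mid X]$.

\paragraph{Study design and data structure}
The trial provides $n_1$ i.i.d.\ observations, and its propensity score
$e(X)=\Pr(A=1\mid X,S=1)$ is known. The external sample is independent of the
trial and otherwise arbitrary. Limits are taken as $n_1\to\infty$.

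\subsection{Identification of the CATE}

We use the two standing conditions that \citet{karlsson2026} place on the trial.

\begin{condition}[Consistency]\label{c:cons}
$Y=Y^A$.
\end{condition}

\begin{condition}[Ignorability in the trial]\label{c:ign}
In the trial, $0<e(X)<1$ and $Y^a\indep A\mid X$ for $a=0,1$.
\end{condition}

Let $W=A/e(X)-(1-A)/(1-e(X))$, and define the pseudo-outcome $\psi=WY$. The
denominators in $W$ cancel the probabilities of the two arms, so
Conditions~\ref{c:cons} and~\ref{c:ign} give the familiar identity
\begin{equation}\label{eq:unbiased}
\E_1[\psi\mid X]=\E_1[Y\mid X,A=1]-\E_1[Y\mid X,A=0]=\tau(X).
\end{equation}

\section{COMBINING CATE LEARNERS}

\subsection{The Combined Learner and Its Risk}

Split the trial, independently of the data, into folds $I_1,\dots,I_K$ of sizes
$m_k\ge1$, and put $p_k=m_k/n_1$. The number of folds may be fixed or may grow
with $K=o(n_1)$. Let $\mathcal T_k$ consist of the trial data outside $I_k$, the
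external data, and any independent randomness used in training. The base
learners $\hat\tau_\QR^{(-k)}$ and $\hat\tau_\DR^{(-k)}$ are fitted on
$\mathcal T_k$; how they are fitted plays no part in the guarantee. For
$\lambda\in[0,1]$, their mixture is
\[
f_{k,\lambda}=\hat\tau_\DR^{(-k)}+\lambda D_k,
\qquad D_k=\hat\tau_\QR^{(-k)}-\hat\tau_\DR^{(-k)} .
\]
Its validation loss and its true risk are
\[
\Rh_k(\lambda)=\frac1{m_k}\sum_{i\in I_k}\bigl(f_{k,\lambda}(X_i)-\psi_i\bigr)^2,
\qquad R_k(\lambda)=\|f_{k,\lambda}-\tau\|^2 .
\]
The cross-validation criterion is $\Rh=\sum_kp_k\Rh_k$, and $\lh$ is any
measurable minimizer of $\Rh$ on $[0,1]$.

There are two risks by which one can judge $\lh$:
\[
\Rb(\lambda)=\sum_kp_kR_k(\lambda)
\qquad\text{and}\qquad
R^*(\lambda)=\|\lambda\hat\tau_\QR+(1-\lambda)\hat\tau_\DR-\tau\|^2 .
\]
The first belongs to the learners that cross-validation evaluates. The second
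belongs to the learners $\hat\tau_\QR$ and $\hat\tau_\DR$ refitted on all the
data. \citet{karlsson2026} write their theorem in terms of $R^*$, and their
proof does not distinguish the two sets of learners. We treat both risks,
starting with $\Rb$. All the losses and risks above are polynomials in
$\lambda$ of degree at most two, and primes denote derivatives in $\lambda$.

\subsection{The Oracle Guarantee}\label{sec:main}

The selected weight can be poor only if the slope of the criterion differs from
the slope of the risk. This suggests studying
\[
Z=\int_0^1\bigl|\Rb'(t)-\Rh'(t)\bigr|\,dt .
\]
The next result shows that $Z$ bounds the excess risk and is small (see proof in
Appendix~\ref{app:main}).

\begin{theorem}\label{thm:main}
Suppose that Conditions~\ref{c:cons} and~\ref{c:ign} hold, and that $\psi$ and
the base learners are bounded in absolute value by a constant $B$. Then
\[
\Rb(\lh)\;\le\;\min_{\lambda\in[0,1]}\Rb(\lambda)+Z
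\;\le\;\min\{\Rb(0),\Rb(1)\}+Z,
\qquad \E[Z]\le 8B^2\sqrt{K/n_1}.
\]
In particular, $Z=o_p(1)$.
\end{theorem}

The proof is short for two reasons. First, $Z$ is an integral, and expectation
commutes with integration. It is therefore enough to study one fixed weight,
whereas a supremum over weights calls for a uniform law. Second, the slope of
the squared loss is affine in $\psi$, so \eqref{eq:unbiased} makes it unbiased
at once. The additive constant that separates the expected loss from the risk
never appears.

\begin{remark}
Theorem~\ref{thm:main} also bounds the risk of a single predictor. By
convexity, $\sum_kp_kf_{k,\lh}$ has risk at most $\Rb(\lh)$. This is the
averaged form of cross-validation \citep{lecue2012}.
\end{remark}

Although it is not needed for the guarantee, attending to the signs of the two
slopes improves the rate with no further assumption (see proof in
Appendix~\ref{app:fast}).

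\begin{proposition}\label{prop:fast}
Under the assumptions of Theorem~\ref{thm:main},
$\E\bigl[\Rb(\lh)-\min_{\lambda\in[0,1]}\Rb(\lambda)\bigr]\le 8B^2K/n_1$.
\end{proposition}

\subsection{Refitting on the Whole Sample}\label{sec:refit}

Let $\lambda^\star$ minimize $R^*$ on $[0,1]$, and write $R^*_\DR=R^*(0)$ and
$R^*_\QR=R^*(1)$. Taken together, the two ingredients of the original proof
assert that
\begin{equation}\label{eq:premise}
\sup_{\lambda\in[0,1]}\bigl|\Rh(\lambda)-R^*(\lambda)-C\bigr|=o_p(1)
\quad\text{for some $C$ that does not depend on $\lambda$,}
\end{equation}
where we allow $C$ to depend on the sample. This assertion contains an
assumption about the effect of refitting, which we measure by
$\delta=\int_0^1|{R^*}'(t)-\Rb'(t)|\,dt$ (see proof in
Appendix~\ref{app:refit}).

\begin{corollary}\label{cor:refit}
Under the assumptions of Theorem~\ref{thm:main},
\[
R^*(\lh)\;\le\;R^*(\lambda^\star)+Z+\delta
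\;\le\;\min\{R^*_\DR,R^*_\QR\}+Z+\delta .
\]
Moreover, $\delta=o_p(1)$ if and only if \eqref{eq:premise} holds, and
\[
\delta\le 8B\sum_kp_ks_k,\qquad
s_k=\|\hat\tau_\QR-\hat\tau_\QR^{(-k)}\|+\|\hat\tau_\DR-\hat\tau_\DR^{(-k)}\| .
\]
\end{corollary}

We thus recover the conclusion of \citet[Theorem~3]{karlsson2026} in every case
where their argument is valid. For fixed $K$, this includes the situation they
discuss after the theorem, in which each learner converges to its own, possibly
incorrect, limit: convergence in probability in $\|\cdot\|$ gives $s_k=o_p(1)$.

No proof can remove $\delta$ under boundedness alone, even for the QR- and
DR-learners themselves (see proof in Appendix~\ref{app:counter}).

\begin{proposition}\label{prop:counter}
There are a distribution shared by both sources, fixed model classes for the
QR- and DR-learners, and a choice of sample splits, such that the assumptions of
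Theorem~\ref{thm:main} hold with $B=K=2$ and, as $n_1\to\infty$ through
multiples of four,
\[
\liminf\;\Pr\bigl(R^*(\lh)\ge\min\{R^*_\DR,R^*_\QR\}+1\bigr)\ge\tfrac1{64}.
\]
\end{proposition}

\section{DISCUSSION}

The safety of the combined learner rests on two facts: randomization makes the
slope of the validation loss unbiased, and each fold is independent of the
learners that it evaluates. The quality of the external data does not enter,
and neither does the dependence between folds.

The argument has limits. It relies on the weight being one-dimensional, and its
bounds do not vanish for leave-one-out cross-validation, where $K=n_1$. It also
cannot certify refitted learners without information about their stability.
When such information is lacking, averaging the mixtures fitted during
cross-validation keeps the guarantee of Theorem~\ref{thm:main}.

\begin{thebibliography}{99}

\bibitem[Aradillas Fern\'andez et~al.(2026)]{aradillas2026}
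A.~Aradillas Fern\'andez, V.~Chernozhukov, C.~Cinelli, S.~Klaassen, W.~Newey,
M.~Spindler, J.~Teichert-Kluge and S.~Vijaykumar.
Pragmatic DML with AI-learned representations. arXiv:2610.01935, 2026.

\bibitem[Blum et~al.(1999)]{blum1999}
A.~Blum, A.~Kalai and J.~Langford.
Beating the hold-out: bounds for $K$-fold and progressive cross-validation.
In \emph{COLT}, 1999.

\bibitem[Breiman(1996)]{breiman1996}
L.~Breiman. Stacked regressions. \emph{Machine Learning}, 24:49--64, 1996.

\bibitem[Greenshtein and Ritov(2004)]{greenshtein2004}
E.~Greenshtein and Y.~Ritov.
Persistence in high-dimensional linear predictor selection and the virtue of
overparametrization. \emph{Bernoulli}, 10(6):971--988, 2004.

\bibitem[Han and Wu(2022)]{han2022}
K.~W. Han and H.~Wu.
Ensemble method for estimating individualized treatment effects.
arXiv:2202.12445, 2022.

\bibitem[Juditsky and Nemirovski(2000)]{juditsky2000}
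A.~Juditsky and A.~Nemirovski.
Functional aggregation for nonparametric regression.
\emph{Annals of Statistics}, 28(3):681--712, 2000.

\bibitem[Karlsson et~al.(2026)]{karlsson2026}
R.~Karlsson, P.~De~Bartolomeis, I.~J. Dahabreh and J.~H. Krijthe.
Robust estimation of heterogeneous treatment effects in randomized trials
leveraging external data. In \emph{AISTATS}, 2026. arXiv:2507.03681.

\bibitem[Kennedy(2023)]{kennedy2023}
E.~H. Kennedy.
Towards optimal doubly robust estimation of heterogeneous causal effects.
\emph{Electronic Journal of Statistics}, 17(2):3008--3049, 2023.

\bibitem[Lan and Syrgkanis(2024)]{lan2024}
H.~Lan and V.~Syrgkanis.
Causal Q-aggregation for CATE model selection.
In \emph{AISTATS}, 2024. arXiv:2310.16945.

\bibitem[Lecu\'e and Mitchell(2012)]{lecue2012}
G.~Lecu\'e and C.~Mitchell.
Oracle inequalities for cross-validation type procedures.
\emph{Electronic Journal of Statistics}, 6:1803--1837, 2012.

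\bibitem[van der Laan and Dudoit(2003)]{vdl2003}
M.~J. van der Laan and S.~Dudoit.
Unified cross-validation methodology for selection among estimators and a
general cross-validated adaptive epsilon-net estimator: finite sample oracle
inequalities and examples.
U.C. Berkeley Division of Biostatistics Working Paper 130, 2003.

\bibitem[van der Vaart et~al.(2006)]{vdv2006}
A.~W. van der Vaart, S.~Dudoit and M.~J. van der Laan.
Oracle inequalities for multi-fold cross validation.
\emph{Statistics \& Decisions}, 24(3):351--371, 2006.

\end{thebibliography}

\appendix

\section{PROOFS AND DERIVATIONS}

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

\begin{proof}
For every $\lambda\in[0,1]$ we have $\Rh(\lh)\le\Rh(\lambda)$, and so
\begin{equation}\label{eq:ftc}
\Rb(\lh)-\Rb(\lambda)\le\int_\lambda^{\lh}\bigl(\Rb'(t)-\Rh'(t)\bigr)\,dt\le Z .
\end{equation}

To bound $\E[Z]$, fix $t$ and $k$. Given $\mathcal T_k$, the slope $\Rh_k'(t)$
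is the average of $m_k$ independent copies of $2D_k(X)\{f_{k,t}(X)-\psi\}$. This
variable is bounded by $8B^2$ in absolute value, and by \eqref{eq:unbiased} its
mean is $\E_1[2D_k(X)\{f_{k,t}(X)-\tau(X)\}]=R_k'(t)$. The average therefore has
standard deviation, and hence mean absolute deviation, at most
$8B^2/\sqrt{m_k}$. Consequently
\[
\E[Z]\le\sum_kp_k\int_0^1\E\bigl|R_k'(t)-\Rh_k'(t)\bigr|\,dt
\le\frac{8B^2}{n_1}\sum_k\sqrt{m_k}\le 8B^2\sqrt{K/n_1},
\]
where the last step is the Cauchy--Schwarz inequality. Markov's inequality gives
$Z=o_p(1)$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:fast}}\label{app:fast}

\begin{proof}
Put $d_k=\|D_k\|^2$, $d=\sum_kp_kd_k$, $G_k=R_k'-\Rh_k'$ and $G=\sum_kp_kG_k$.
Let $\bar\lambda$ minimize $\Rb$ on $[0,1]$. The excess risk is zero if $d=0$
or $\lh=\bar\lambda$. Otherwise, optimality of $\lh$ and convexity of $\Rb$ give
\[
(\lh-\bar\lambda)\,\Rh'(\lh)\le0\le(\lh-\bar\lambda)\,\Rb'(\lh),
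\]
so that $|\Rb'(\lh)|\le|G(\lh)|$. Since $\Rb$ is a quadratic with leading
coefficient $d$, the value $\Rb(\lh)$ exceeds its minimum over the real line by
$\Rb'(\lh)^2/(4d)$. Since $G$ is affine, it follows that
\[
\Rb(\lh)-\Rb(\bar\lambda)\le\frac{G(0)^2+G(1)^2}{4d}
\le\sum_{k:\,d_k>0}p_k\,\frac{G_k(0)^2+G_k(1)^2}{4d_k}.
\]
The last step is the Cauchy--Schwarz inequality, using that $G_k=0$ almost
surely when $d_k=0$. The variable averaged in Appendix~\ref{app:main} has second
moment at most $16B^2d_k$, so $\E[G_k(t)^2\mid\mathcal T_k]\le16B^2d_k/m_k$.
Each of the $K$ folds thus contributes at most $8B^2p_k/m_k=8B^2/n_1$ in
expectation.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:refit}}\label{app:refit}

\begin{proof}
Let $Z^*=\int_0^1|{R^*}'(t)-\Rh'(t)|\,dt$. The triangle inequality gives
$|Z^*-\delta|\le Z$. Repeating \eqref{eq:ftc} with $R^*$ in place of $\Rb$
yields $R^*(\lh)-R^*(\lambda)\le Z^*\le Z+\delta$ for every $\lambda\in[0,1]$,
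which is the first claim.

The polynomial $q=\Rh-R^*-C$ has at most two monotone pieces on $[0,1]$, so
\[
\sup|q-q(0)|\le Z^*\le4\sup|q| .
\]
Hence \eqref{eq:premise} is equivalent to $Z^*=o_p(1)$, and therefore to
$\delta=o_p(1)$.

Finally, $R_k'(t)=2\,\E_1[D_k(f_{k,t}-\tau)]$, and ${R^*}'(t)$ has the same form
with the refitted learners. By \eqref{eq:unbiased}, $|\tau|\le B$. Each of the
two factors is thus bounded by $2B$, and refitting changes it by at most $s_k$
in norm. This gives $|{R^*}'(t)-R_k'(t)|\le8Bs_k$. Averaging over $k$ and
integrating over $t$ completes the proof.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:counter}}\label{app:counter}

\begin{proof}
Both learners split their training data into two halves, stratified by
treatment and source. They fit outcome models $h_0,h_1$ on one half, and regress
\begin{equation}\label{eq:psih}
\psi_h=W\{Y-h_A(X)\}+h_1(X)-h_0(X)
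\end{equation}
on $X$ by least squares over a CATE class, using the trial units of the other
half. They then swap the halves and average the two fits.

In both sources, let $X$ be constant, let $A$ be a fair coin, and let $Y^0=Y^1$
be uniform on $[-1,1]$ and independent of $A$. Then $\tau=0$, and $\psi$ is
uniform on $[-2,2]$ and independent of $A$. Take the outcome model class
$\{0\}$, so that $\psi_h=\psi$. Take the CATE classes of constants $\{1\}$ for
the DR-learner and $\{-2,2\}$ for the QR-learner; \citet{karlsson2026}
explicitly allow the classes to differ. The DR-learner always returns $1$. The
QR-learner returns $\sign T+\sign T'$, where $T$ and $T'$ are the sums of $\psi$
over the trial units in its two halves.

Let $n_1=4m$ and use two folds of size $2m$. Sort each fold by treatment and
deal its units alternately into two halves, so that $I_1=J_1\cup J_2$ and
$I_2=J_3\cup J_4$. For the refit, use the halves $J_1\cup J_3$ and
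$J_2\cup J_4$. All these splits are stratified up to rounding. The sums
$T_j=\sum_{i\in J_j}\psi_i$ are i.i.d., symmetric and continuous, so the event
\[
\mathcal E=\{T_1>-T_3>0\}\cap\{T_4>-T_2>0\}
\]
has probability $(1/8)^2$. On $\mathcal E$, the QR-learner returns $0$ on each
fold and $2$ on the whole sample. Therefore, on $\mathcal E$,
\[
\Rh(\lambda)=\frac1{n_1}\sum_i(1-\lambda-\psi_i)^2,
\qquad R^*(\lambda)=(1+\lambda)^2 .
\]
The first formula gives $\lh\ge1-|\bar\psi|$, where $\bar\psi$ is the trial
average of $\psi$. With probability tending to one, $|\bar\psi|\le1/2$. When
this and $\mathcal E$ both occur, $R^*(\lh)\ge9/4$, while
$\min\{R^*_\DR,R^*_\QR\}=1$.
\end{proof}

\section{THE OTHER TWO THEOREMS OF KARLSSON ET AL.}\label{app:other}

Neither result below is used above. The arguments are the standard ones in
condensed form, and we claim no novelty for them.

\paragraph{Their Theorem 1}
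\emph{Assume Conditions~\ref{c:cons} and~\ref{c:ign}. Fix $h_0,h_1$ such that
$\psi_h$ in \eqref{eq:psih} is square integrable. If $\tau\in\mathcal F$, then
$\tau$ is the almost surely unique minimizer of $\E_1[(\psi_h-f(X))^2]$ over
$f\in\mathcal F$.}

\begin{proof}
The cancellation in \eqref{eq:unbiased} also gives
$\E_1[Wh_A(X)\mid X]=h_1(X)-h_0(X)$, so $\E_1[\psi_h\mid X]=\tau(X)$. Thus
$\psi_h-\tau(X)$ is orthogonal to square-integrable functions of $X$, and
$\E_1[(\psi_h-f)^2]=\E_1[(\psi_h-\tau)^2]+\|f-\tau\|^2$.
\end{proof}

\paragraph{Their Theorem 2}
\emph{Assume Conditions~\ref{c:cons} and~\ref{c:ign}, and in addition
$Y^a\indep A\mid(X,S=0)$ and $Y^a\indep S\mid X$. Let
$\pi_a(X)=\Pr(S=1\mid X,A=a)$ in the pooled population. Then, for every
nonnegative $\ell=\ell(X,Y)$,}
\[
\E[\ell\mid A=a,S=1]=\frac{\E[\pi_a(X)\,\ell\mid A=a]}{\Pr(S=1\mid A=a)} .
\]
Their statement is the case $\ell=\{(1-e(X))/e(X)\}^{2a-1}(Y-h_a(X))^2$.

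\begin{proof}
Given $X$, $A=a$ and either value of $S$, the outcome $Y$ has the law of $Y^a$
given $X$. Hence $\E[S\mid X,Y,A=a]=\pi_a(X)$, and so
$\E[S\ell\mid A=a]=\E[\pi_a(X)\ell\mid A=a]$. Dividing by $\Pr(S=1\mid A=a)$
gives the claim.
\end{proof}

\end{document}
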